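\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\chk}{Check}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\bill}{bill}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Discreet Database: Analyst Privacy under Collusion and Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private server that answers very many queries must keep state, and through this state one analyst may learn what another has asked. Dwork, Naor and Vadhan asked whether such leaks can be prevented when analysts collude. Earlier solutions require the queries to be fixed in advance. We give a mechanism that answers exponentially many \emph{adaptively chosen} linear queries, protects every record, and hides everything that one analyst asks from the coalition of all the others. For every $\gamma>0$, its error on $n$ records is $\tilde O(n^{-3/8+\gamma})$. This also improves on the $\tilde O(n^{-1/3})$ error that Hsu, Roth and Ullman obtain when all queries arrive in one batch. The construction adapts the self-financing database of Woodworth, Feldman, Rosset and Srebro, with privacy as the currency.
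\end{abstract}

\section{Introduction}
Suppose a medical registry answers statistical queries for competing research groups. The patients want their records protected, which calls for differential privacy \cite{DMNS}. The groups have secrets too, since their queries reveal what they are working on.

If each answer is the true value plus independent noise, no group learns anything about another. However, stateless mechanisms of this kind can answer only about $n^2$ queries on $n$ records \cite{DNV}. Private multiplicative weights \cite{HR} answers exponentially many, by learning a model of the data from past queries. That model is shared, so the queries of one group show up in the answers of the next.

We could give every analyst a separate model, but then the cost to the patients grows with the number of analysts, and the guarantee is vacuous beyond about $n^2$ accounts. We could instead hide the shared model and answer from a random sample drawn from it. A small sample reveals little about any one analyst. Unfortunately, a small sample is also easy to overfit: adaptive analysts can learn it from their answers and then ask queries on which it is wrong. Each replacement sample leaks a little more.

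In this paper we show that collusion and adaptivity can be handled together. Our mechanism, \textsc{RelayChain}, answers $k$ linear queries over a finite universe $\X$, from any number of analysts in any order, with the following guarantees.
\begin{description}[noitemsep,topsep=3pt]
\item[Validity] With probability $1-\beta$, every answer has error at most $\alpha$, even if the analysts pool their answers and choose their queries adaptively.
\item[Analyst Privacy] The joint view of all analysts but one is $(\eps,\delta)$-differentially private with respect to the entire querying strategy of the remaining analyst.
\item[Data Privacy] The joint view of all analysts is $(\eps,\delta)$-differentially private with respect to each record, provided that
\begin{equation}\label{eq:n}
n\ \ge\ \frac{\lambda^{3h+27}}{\eps^{5/3}\,\alpha^{8/3+4/(3h)}},
\qquad\text{where}\quad
\lambda=\Big\lceil 100\Big(h+\ln\frac{k|\X|}{\beta\delta}\Big)\Big\rceil .
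\end{equation}
\end{description}
Here $h\ge1$ is an integer of our choice. For constant $h$ and $\eps$, the error is $\tilde O(n^{-3h/(8h+4)})$, where $\tilde O$ hides powers of $\ln(k|\X|/\beta\delta)$. The exponent exceeds $1/3$ once $h\geq5$, and it tends to $3/8$. Thus the error is $n^{-3/8+o(1)}$ whenever $\ln(k|\X|/\beta\delta)=n^{o(1)}$.

The main idea comes from the everlasting database of Woodworth, Feldman, Rosset and Srebro \cite{WFRS}, which addresses overfitting and does not consider the privacy of analysts. In that mechanism, a check against a second dataset keeps answers valid whatever the users do. Added noise makes a sample last for quadratically many adaptive queries, and the fees for those queries buy a larger sample.

We use this economy with a different currency. An analyst pays by allowing its query to influence a shared model, and its total payment is capped. The more payments a model pools, the more synthetic samples can be drawn from it without exposing any one payer. The real data finances a first synthetic database, which finances a larger one, and so on. After about $\log\log k$ stages, the database is large enough to answer all $k$ queries with independent noise.

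\paragraph{Relationship to prior work}
Dwork, Naor and Vadhan \cite{DNV} introduced analyst privacy. Their interactive mechanism has error $\tilde O(n^{-1/4})$ and is \emph{many-to-one} private: the view of a single analyst hides the queries of all the others. It makes no promise about the joint view of a large coalition, or of one person with many accounts, and they left resistance to collusion as an open problem. Cohen et al.\ \cite{CDK} recently proved that $n^{-1/4}$ is the right rate for many-to-one privacy.

The closest work is that of Hsu, Roth and Ullman \cite{HRU}, who defined the \emph{one-analyst-to-many-analyst} guarantee that we use. They achieve it with error $\tilde O(n^{-1/3})$ when all queries are submitted in one batch. For the weaker goal of hiding a single query, they obtain $\tilde O(n^{-1/2})$ in the batch setting and $\tilde O(n^{-2/5})$ online. As they point out, their online mechanism is accurate only for a fixed sequence of queries. We know of no earlier collusion-resistant mechanism that answers arbitrary adaptive queries from many more than $n^2$ analysts over a large universe. We take two ideas from \cite{HRU}: samples from an exponential-weights model protect the analysts who shaped it, and a few demanding analysts can be served separately. Other sources are discussed at the end of Section~\ref{sec:chain}.

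\section{Model formulation}
The server holds a dataset $x\in\X^n$. A linear query is a function $q:\X\to[0,1]$, and its value is $q(x)=\frac1n\sum_{u=1}^n q(x_u)$. We regard functions on $\X$ as vectors, with inner product $\ip{\cdot,\cdot}$, and $\norm{\cdot}$ always denotes the maximum norm. Time is divided into $k\ge4$ steps. In each step, either nobody asks anything, or one analyst submits its identity and a query and receives an answer.

Two random variables are $(\eps,\delta)$-\emph{close} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$.

For validity and data privacy, a single adaptive adversary controls all analysts and sees all answers. The mechanism is \textbf{valid} if, for every $x$ and every adversary, with probability at least $1-\beta$ the answer to each query $q$ is within $\alpha$ of $q(x)$. It is \textbf{data private} if the views of any adversary on two datasets differing in one record are $(\eps,\delta)$-close.

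For analyst privacy, fix a dataset $x$ and an identity $i^*$, the \emph{victim}. An adaptive \emph{coalition}, which may know $x$, controls all other identities and the schedule. In each step it either submits a query and sees the answer, or yields the step to the victim and sees nothing. On a yielded step the victim stays idle or submits a query, according to a strategy that may depend on all earlier queries and answers. The mechanism is \textbf{analyst private} if, for every $x$, $i^*$ and coalition, the coalition's views under any two victim strategies are $(\eps,\delta)$-close. This is the interactive form of Definition~2.2 in \cite{HRU}.

Throughout, $\alpha,\beta,\eps,\delta\in(0,1)$, $\lambda$ is as in \eqref{eq:n}, and
\[
\tau=\frac{\alpha}{\lambda},\qquad
\eta_\ell=\frac{\tau}{\lambda^{3(\ell+1)}}\ \ (0\le\ell\le h),\qquad
b=\frac{\lambda^5}{\tau^2},\qquad
W=\lambda^{3h+9},\qquad
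K=\Big\lceil\Big(\frac{2W}{\tau^2}\Big)^{1/h}\Big\rceil .
\]
We have not optimized the powers of $\lambda$.

\section{\textsc{Relay}}\label{sec:relay}
Our mechanism is built from a component called \textsc{Relay}. It receives a query together with an approximate answer $y$, computes its own estimate $v$, and compares the two. If they agree, it passes on $v$. Otherwise it raises an \emph{alarm}, passes on a noisy copy of $y$, and learns from the query. The comparison uses the randomized function
\[
\chk_{\theta,\sigma}(\mu)=
\begin{cases}\mu+\xi&\text{if }|\mu+\xi|>\theta,\\ 0&\text{otherwise,}\end{cases}
\qquad \xi\sim\mathrm{Laplace}(\sigma)\text{ drawn afresh.}
\]

\paragraph{Models and samples}
Let $r$ range over the powers of two in $[1,k]$. Their number $J$ is at most $\lambda/26$. For $A\in\R^\X$, let $\pi_{A,r}$ be the distribution on $\X\times\{\pm1\}$ with $\pi_{A,r}(z,s)\propto\exp(sA(z)/r)$. Writing $e_z$ for the indicator vector of $z$, define
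\[
\psi(A)=\sum_r r^2\ln\Big(\frac1{|\X|}\sum_{z\in\X}\cosh\frac{A(z)}{r}\Big),
\qquad\text{so that}\qquad
\nabla\psi(A)=\sum_r r\,\E_{(z,s)\sim\pi_{A,r}}[s\,e_z].
\]
We think of $\nabla\psi(A)$ as the model learned from a sum $A$ of signed queries. For a positive integer $\nu$, a \emph{$\nu$-sample of $\nabla\psi(A)$} is the vector obtained by replacing, for each $r$, the expectation over $\pi_{A,r}$ with an average over $\nu r^2$ independent draws.

\paragraph{Blocks and bills}
A relay cuts time into at most $K^h$ consecutive intervals, the \emph{blocks of level $0$}. These are the leaves, from left to right, of a $K$-ary tree of height $h$. A node at height $\ell$ is a \emph{block of level $\ell$} and consists of the steps in its leaves. At any step, one block $I_\ell$ is open on each level $\ell$.

For an analyst $i$ and a block $I$, the vector $G_{i,I}$ is the sum of the signed queries that $i$ has contributed during $I$. We set
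\[
G_I=\sum_i G_{i,I},\qquad\qquad \bill_i=\sum_{I\text{ of level}<h}\norm{G_{i,I}}^2 .
\]
Analyst $i$ is \emph{pooled} while $\bill_i\le b$. Once its bill exceeds $b$, it is \emph{solo}: it contributes nothing further and is served from a vector $H_i$ of its own. All of these vectors start at zero.

\begin{algorithm}[H]
\caption{One step of \textsc{Relay}$(m,\nu,\theta)$, for positive integers $m,\nu$}
\begin{algorithmic}[1]
\FOR{each block $I$ of level $<h$ that begins at this step}
\STATE Let $A_I=\frac1m\sum_{I'}G_{I'}$, summing over the earlier siblings $I'$ of $I$
\STATE Draw a $\nu$-sample $w_I$ of $\nabla\psi(A_I)$
\ENDFOR
\IF{an input $(i,q,y)$ arrives}
\STATE If $i$ is pooled, let $v=\sum_{\ell=0}^{h-1}\ip{q,\ \eta_0\nabla\psi(G_{i,I_\ell})+\eta_{\ell+1}w_{I_\ell}}$; otherwise let $v=\eta_0\ip{q,\nabla\psi(H_i)}$
\STATE Let $o=\chk_{\theta,\tau/\lambda}(y-v)$ and \textbf{output} $v+o$
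\IF{$o\neq0$ (an alarm)}
\STATE If $i$ is pooled, add $\sign(o)\,q$ to $G_{i,I_0},\dots,G_{i,I_h}$ (a contribution); otherwise add it to $H_i$
\ENDIF
\ENDIF
\IF{$I_0$ is not the last leaf of the tree}
\STATE Let $c$ be the number of distinct analysts who have contributed during $I_0$
\STATE If $\chk_{2m,\,m/\lambda}(c)\ne0$, end $I_0$ (we call this check the \emph{clock})
\ENDIF
\end{algorithmic}
\end{algorithm}

The output of a relay is never shown directly. We analyze it in an arbitrary interactive \emph{environment} that supplies a number $v'$ along with each input $(i,q,y)$, and in return learns only
\[
o'=\chk_{\theta',\tau/\lambda}(v+o-v')
\]
for some fixed $\theta'\ge0$. Let $F$ count the nonzero values of $o$ and of $o'$ so far, and let $F_I$ count those that occurred during block $I$. Three lemmas describe what a relay achieves.

\begin{lemma}\label{lem:gen}
Let $\nu\ge4\lambda^3$. In any environment, with probability at least $1-e^{-\lambda/2}$, at the end of every step, every block $I$ of level $<h$ that has begun satisfies
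\begin{equation}\label{eq:gen}
\big|\ip{G_I,\ w_I-\nabla\psi(A_I)}\big|\ \le\ \norm{G_I}\,\big(1+\sqrt{F_I}/\nu\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:alarms}
Let $B=Wm/\tau^2$. Suppose that at the end of some step:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item every alarm so far has satisfied $\sign(o)\,(q(x)-v)\ge\tau$;
\item every noise value drawn by the clock has had magnitude less than $m$;
\item inequality \eqref{eq:gen} holds for all blocks of level $<h$ that have begun;
\item there have been at most $B+1$ alarms, and $F\le4\nu^2/\tau^2$.
\end{enumerate}
Then there have been at most $B/2$ alarms.
\end{lemma}

\begin{lemma}\label{lem:price}
Consider two executions of a relay with the same blocks and the same contributions from every analyst other than $i^*$. Their counts $c$ differ by at most one at each step, and their vectors $A_I$ and $A'_I$ satisfy $\sum_I\norm{A_I-A'_I}^2\le 12K^2b/m^2$.
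\end{lemma}

Lemma~\ref{lem:gen} says that the samples resist overfitting. It concerns only the aggregate $G_I$, and gives no accuracy of order $\tau$ for individual queries. This is enough, because the check catches individual errors.

Lemma~\ref{lem:alarms} is a mistake bound. The terms of $v$ push the estimate in the direction of recent alarms, on $h$ time scales. As a result, signed queries must largely cancel within blocks, which keeps both the errors in \eqref{eq:gen} and the sum of the bills small. In particular, few analysts become solo.

Lemma~\ref{lem:price} says that the cap on the bill limits an analyst's total influence on all samples ever drawn. The proofs are in Appendix~\ref{app:proofs}.

\section{\textsc{RelayChain} and privacy}\label{sec:chain}
A relay reads its input only through a check that is rarely nonzero, and its own samples last as long as it is read in the same way. We therefore connect relays in series, with the true answer as the first input. Set
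\[
L=\lceil\log_2\log_2k\rceil,\qquad U=\frac{\lambda^9K^2}{\eps^2},\qquad m_0=\big\lceil WU^{2/3}\tau^{-4/3}\big\rceil,
\]
and, for $j\ge1$,
\[
m_j=2^{2^j}m_0,\qquad \nu_j=\Big\lfloor\frac{m_j^2\tau^2}{U}\Big\rfloor,\qquad B_j=\frac{Wm_j}{\tau^2},\qquad \theta_j=(3\cdot2^{j-1}-1)\tau .
\]

\begin{algorithm}[H]
\caption{\textsc{RelayChain}}
\begin{algorithmic}[1]
\STATE For $j=1,\dots,L$, start relay $j$ as \textsc{Relay}$(m_j,\nu_j,\theta_j)$, each with its own blocks and bills
\FOR{each of the $k$ steps}
\IF{an analyst $i$ submits a query $q$}
\STATE Let $y_0=q(x)$
\STATE For $j=1,\dots,L$, run one step of relay $j$ on $(i,q,y_{j-1})$ and call its output $y_j$
\STATE \textbf{Answer} $\chk_{0,\tau/\lambda}(y_L)$, that is, $y_L$ plus Laplace noise
\ELSE
\STATE Run one step of every relay with no input
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A rough calculation explains the exponent. A database of size $N$ withstands about $N^2\tau^2$ alarms. These allow the next relay to take $m\approx N^2\tau^4$, and a model in which each analyst has influence $1/m$ can privately yield about $m^2$ samples. So a database of size $N$ finances one of size $N^4\tau^8$, which is a gain once $N\gg\tau^{-8/3}$. The precise form of this calculation is
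\begin{equation}\label{eq:growth}
\nu_j\ge4\lambda^3,\qquad \nu_j^2/\tau^2\ge B_{j+1},\qquad B_{L+1}\ge k .
\end{equation}
The first inequality holds because $m_j^2\tau^2/U\ge W^2$. For the second, $m_0^3\tau^4\ge W^3U^2$ gives
\[
\nu_j^2\ \ge\ m_j^4\tau^4/(4U^2)\ \ge\ 2^{2^{j+2}}m_0W^3/4\ \ge\ Wm_{j+1}.
\]
The third holds because $2^{2^L}\ge k$. We will also use $L\le 2^L\le2\log_2k\le\lambda/30$.

\begin{theorem}[Validity]\label{thm:valid}
For every dataset and every adaptive adversary, with probability at least $1-\beta$ all answers of \textsc{RelayChain} have error at most $\alpha$.
\end{theorem}
\begin{proof}
Let $\mathcal N$ be the event that every Laplace variable has magnitude less than $\lambda$ times its scale. It fails with probability at most $k(2L+1)e^{-\lambda}\le e^{-\lambda/2}\le\beta$. On $\mathcal N$, we have $|y_j-y_{j-1}|\le\theta_j+\tau=3\cdot2^{j-1}\tau$, whether or not relay $j$ raises an alarm. Hence
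\begin{equation}\label{eq:yj}
|y_j-q(x)|\le3(2^j-1)\tau ,
\end{equation}
and the answer has error at most $3\cdot2^L\tau\le\alpha$.
\end{proof}

\begin{theorem}[Sustainability]\label{thm:sust}
For every dataset and every adaptive adversary, with probability at least $1-\delta/2$ each relay $j$ raises at most $B_j$ alarms.
\end{theorem}
\begin{proof}
The adversary, the dataset and the other relays form an environment for relay $j$. Indeed, $y_j$ is used only in the check of relay $j+1$, where $v'$ is that relay's estimate, or in the final answer, where $v'=\theta'=0$. By Lemma~\ref{lem:gen}, except with probability $(L+1)e^{-\lambda/2}\le\delta/2$, the event $\mathcal N$ occurs and \eqref{eq:gen} holds for all relays at all times. Assume this is so.

Suppose that some relay exceeds its bound. Consider the end of the first step at which this happens, and let $j$ be such a relay. We verify the hypotheses of Lemma~\ref{lem:alarms}. At any alarm of relay $j$ we have $\sign(o)(y_{j-1}-v)\ge\theta_j-\tau$, so by \eqref{eq:yj},
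\[
\sign(o)\,(q(x)-v)\ \ge\ \theta_j-\tau-3(2^{j-1}-1)\tau\ =\ \tau .
\]
This is (i), and (ii) and (iii) hold by assumption. Each relay $j'$ has raised at most $B_{j'}+1$ alarms, and at most $k\le B_{L+1}$ answers have been given. So by \eqref{eq:growth},
\[
F\le B_j+B_{j+1}+2\le4B_{j+1}\le4\nu_j^2/\tau^2,
\]
which gives (iv). The lemma now bounds the alarms of relay $j$ by $B_j/2$, a contradiction.
\end{proof}

The two privacy proofs bound the \emph{privacy loss} of a log of the execution, one entry at a time. The definition of the loss and the two bounds we need (Lemma~\ref{lem:loss}) are in Appendix~\ref{app:dp}.

\begin{theorem}[Data privacy]\label{thm:data}
If $n$ satisfies \eqref{eq:n}, then \textsc{RelayChain} is data private.
\end{theorem}
\begin{proof}
Fix the adversary's coins and two neighboring datasets. Let the log list all sampled points and the results of all checks, in order. It determines the adversary's view and the state of every relay. Given the earlier entries, the only entries whose law depends on the dataset are the values $o$ of relay $1$, and the arguments of these checks differ by at most $1/n$.

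Apply Lemma~\ref{lem:loss}(a) to these entries, up to and including the $(\lfloor B_1\rfloor+1)$st nonzero one. We have $B_1\le8W^2U^{2/3}\tau^{-10/3}$. Also $K\le4\lambda^{12}\tau^{-2/h}$, so $U^{1/3}\le3\lambda^{11}\eps^{-2/3}\tau^{-4/(3h)}$. The bound in the lemma is therefore at most
\[
\frac{7\lambda\sqrt{\lambda(B_1+1+\lambda)}}{n\tau}
\ \le\ \frac{30\lambda^{3/2}WU^{1/3}}{n\,\tau^{8/3}}
\ \le\ \frac{90\lambda^{3h+21.5}}{n\,\eps^{2/3}\,\tau^{8/3+4/(3h)}}
\ \le\ \eps ,
\]
where the last step uses \eqref{eq:n}, $\tau=\alpha/\lambda$ and $8/3+4/(3h)\le4$. By Theorem~\ref{thm:sust}, with probability at least $1-\delta/2$ these entries include every value $o$ of relay $1$. So the total loss exceeds $\eps$ with probability at most $2e^{-\lambda}+\delta/2\le\delta$.
\end{proof}

\begin{theorem}[Analyst privacy]\label{thm:analyst}
\textsc{RelayChain} is analyst private.
\end{theorem}
\begin{proof}
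Fix $x$, $i^*$, the coalition, and two victim strategies. For each step, draw in advance $L+1$ Laplace variables, to be used for the values $o$ and the final answer if the victim asks a query at that step, and discarded otherwise. Fix these variables and the coins of the coalition and of both strategies. It suffices to prove closeness for each such choice.

Let the log list, in order, all sampled points, all clock results, and the results of the $L+1$ checks made on each query of the coalition. Under either strategy, a prefix of the log determines the whole execution up to that point, including the victim's queries and contributions. Moreover, the following are the \emph{same} functions of the prefix under both strategies: the coalition's view and next action, the blocks, the vectors $w_I$, and the contributions and vectors $H_i$ of every $i\ne i^*$. Thus Lemma~\ref{lem:price} applies to each relay, for every value of the log. We bound the loss of the three kinds of entries.

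\emph{Checks on the coalition's queries.} Their arguments depend only on $x$, the query, the vectors $w_I$, the asking analyst's own vectors, and earlier checks on the same query. Their loss is zero.

\emph{Clock results.} The clock of relay $j$ is nonzero at most $K^h$ times, where $\lambda\le K^h\le2^{h+1}W/\tau^2\le W^2/\tau^2$. Its arguments differ by at most one. Since $m_0\ge\lambda^6W/(\eps\tau)$, Lemma~\ref{lem:loss}(a) bounds its loss, except with probability $2e^{-\lambda}$, by
\[
\frac{7\lambda\sqrt{\lambda(K^h+\lambda)}}{m_j}\ \le\ \frac{10\lambda^{3/2}W}{\tau m_j}\ \le\ 2^{-2^j}\eps .
\]
These bounds sum to at most $\eps/2$.

\emph{Sampled points.} A point drawn from $\pi_{A_I,r}$ under one strategy and from $\pi_{A'_I,r}$ under the other has loss at most $2\norm{A_I-A'_I}/r$ in magnitude. Relay $j$ draws $\nu_jr^2$ such points for each $I$ and $r$. By Lemma~\ref{lem:price}, the squares of these bounds sum to at most
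\[
\sum_{j=1}^L4J\nu_j\cdot\frac{12K^2b}{m_j^2}\ \le\ \frac{48JL\,\lambda^5K^2}{U}\ \le\ \frac{\eps^2}{\lambda^2}.
\]
By Lemma~\ref{lem:loss}(b), their total loss is at most $2\eps/\sqrt\lambda\le\eps/2$, except with probability $e^{-\lambda}$.

Altogether, the loss exceeds $\eps$ with probability at most $(2L+1)e^{-\lambda}\le\delta$.
\end{proof}

\paragraph{Relationship to earlier techniques}
The databases of \cite{WFRS} follow one another in time and are bought from the population. Ours run simultaneously, each checked against its predecessor, and no new real data is ever obtained. Reusing queries to build the next private dataset also underlies private everlasting prediction \cite{NNSY}, where the queries are random unlabeled examples. Feeding one query-answering mechanism into another appears in \cite{DNV}.

The noisy check and its privacy analysis follow Hardt and Rothblum \cite{HR}, and Lemma~\ref{lem:gen} rests on the generalization guarantees of differential privacy \cite{DFHPRR,BNSSSU}. The tree of blocks and the clock are adapted from private continual counting \cite{DNPR,CSS,DNRR}. Adding a personal model to a shared one is standard in multitask learning \cite{CCG}. The bill is a form of individual privacy accounting \cite{FZ}, and the proof of Theorem~\ref{thm:analyst} is a billboard argument in the sense of \cite{HHRRW}.

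\section{Optimality}
One might want many-to-one privacy in addition to our guarantee. This is impossible at our error rate. Cohen et al.\ \cite[Corollary 1.9]{CDK} show that data privacy and many-to-one privacy, with constant $\eps$ and $\delta=1/n$, force error $\Omega(n^{-1/4})$. Their bound holds already for fixed queries, with $k$, $|\X|$ and the number of analysts polynomial in $n$. Together with our result, it shows that hiding one analyst from everyone is polynomially cheaper than hiding everyone from one analyst, even when queries are adaptive.

We do not determine the optimal exponent. Data privacy alone forces error $\Omega(n^{-1/2})$ when there are many queries \cite{DN}. The value $3/8$ is the point at which our chain pays for itself, and we have no matching lower bound.

\section{Potential applications}
In a machine learning competition with sensitive test data, the average loss of a submitted model is a linear query. \textsc{RelayChain} can score exponentially many adaptive submissions while hiding each team's models from all its rivals, however many accounts they open. The scores also generalize. Suppose the test data is drawn i.i.d.\ and the teams learn about it only through their scores. Apply Proposition~\ref{prop:transfer} to the submission whose test loss is farthest from its population loss. It follows that all scores are within $\alpha+13\eps$ of the population losses, except with probability $\beta+(2\delta/\eps)\ln(2/\eps)$.

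\section{Conclusion and extensions}
A private database can serve exponentially many adaptive, colluding analysts without exposing any of them. The powers of $\lambda$ in \eqref{eq:n} are far too large for practice. Their growth with $h$ comes from a loss of $\lambda^3$ on each level of the tree, and avoiding this loss is a natural route to error $\tilde O(n^{-3/8})$. Our use of synthetic samples is specific to linear queries, so adaptive low-sensitivity queries will need a further idea.

\appendix
\section{Proofs from Section \ref{sec:relay}}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
Fix a level $\ell<h$, a scale $r$, steps $t_0\le t$, and an integer $f\in[0,2k]$. Condition on any history up to the start of step $t_0$ in which a block $I$ of level $\ell$ begins at $t_0$. This fixes $A_I$. The set $S$ of points drawn for $w_I$ at scale $r$ then consists of $\nu r^2$ independent draws from $\pi=\pi_{A_I,r}$.

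Consider the following algorithm with input $S$. It simulates the relay and the environment from step $t_0$ through step $t$, drawing all other randomness itself. It stops and outputs the zero function if $I$ ends before step $t$, or as soon as $F_I$ reaches $f+1$. Otherwise it outputs
\[
\phi(z,s)=s\,G_I(z)/\norm{G_I}\in[-1,1],
\]
with $G_I$ taken at the end of step $t$, and with $\phi=0$ if $G_I=0$.

Let the log of this simulation list the environment's coins, all sampled points outside $S$, and the results of all checks. The output is a function of the log. Given the earlier entries, only the values $o$ and $o'$ have a law that depends on $S$, and at most $f+1$ of them are nonzero. Replacing one point of $S$ changes their arguments by at most $2\eta_{\ell+1}/(\nu r)\le2\tau/(\lambda^6\nu r)$. Their noise scale is $\tau/\lambda$, so the bound in Lemma~\ref{lem:loss}(a) is at most
\[
\frac{14\sqrt{\lambda(f+1+\lambda)}}{\lambda^5\nu r}\ \le\ \frac{1+\sqrt f/\nu}{\lambda r}\ =:\ \eps_r .
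\]
We claim that the mean of $\phi$ on $S$ is within $26\eps_r$ of its mean under $\pi$, except with probability $8\lambda^2k^2e^{-\lambda}$. This is trivial if $\eps_r\ge1/13$. Otherwise the algorithm is $(\eps_r,2e^{-\lambda})$-differentially private, and
\[
|S|\ \ge\ 4\lambda^3r^2\ \ge\ 4\lambda/\eps_r^2\ \ge\ 2\ln(4e^\lambda)/\eps_r^2 .
\]
Proposition~\ref{prop:transfer}, applied to $(1+\phi)/2$, bounds the failure probability by $8e^{-\lambda}/\eps_r^2$. The claim follows because $\eps_r\ge1/(\lambda k)$.

There are at most $hJk^2(2k+1)$ choices of $(\ell,r,t_0,t,f)$. So the claim holds for all of them, except with probability $\lambda^4k^5e^{-\lambda}\le e^{-\lambda/2}$. In that case, for any block $I$ and step $t\in I$, take $f$ to be the value of $F_I$ at the end of step $t$. Summing over the scales gives
\[
\big|\ip{G_I,w_I-\nabla\psi(A_I)}\big|\ \le\ \norm{G_I}\sum_r26\,r\,\eps_r\ =\ \frac{26J}{\lambda}\norm{G_I}\big(1+\sqrt{F_I}/\nu\big),
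\]
which implies \eqref{eq:gen}. After $I$ ends, neither side of \eqref{eq:gen} changes.
\end{proof}

The next proof uses a regret bound for $\psi$.

\begin{lemma}\label{lem:regret}
Let $g_1,\dots,g_N\in\R^\X$ have partial sums $A_0=0,A_1,\dots,A_N$, with $\norm{A_N}\le k$. Then
\[
\sum_{u=1}^N\ip{g_u,\nabla\psi(A_{u-1})}\ \ge\ \frac{\norm{A_N}^2}{8\lambda}-\frac\lambda2-\frac\lambda2\sum_{u=1}^N\norm{g_u}^2 .
\]
In particular, if all $\norm{g_u}\le1$, the left side is at least $\norm{A_N}^2/(8\lambda)-\lambda N$.
\end{lemma}
\begin{proof}
The second derivative of the scale-$r$ term of $\psi$ at $A$ in direction $g$ is the variance of $s\,g(z)$ under $\pi_{A,r}$, which is at most $\norm g^2$. As $J\le\lambda$,
\[
\psi(A_u)\le\psi(A_{u-1})+\ip{g_u,\nabla\psi(A_{u-1})}+\tfrac\lambda2\norm{g_u}^2 .
\]
Since $\psi(0)=0$, it remains to show that $\psi(A)\ge\norm A^2/(8\lambda)-\lambda/2$ for $A=A_N$. Every term of $\psi$ is nonnegative, which settles the case $\norm A<2\lambda$. Otherwise there is a scale $r$ with $\norm A/(4\lambda)<r\le\norm A/(2\lambda)$. Its term is at least $r\norm A-r^2\ln(2|\X|)\ge r\norm A/2\ge\norm A^2/(8\lambda)$. The last assertion follows when $N\ge1$ and is trivial when $N=0$.
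\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alarms}]
All quantities are evaluated at the end of the given step, and sums over blocks range over those that have begun. Let $M$ be the number of contributions, that is, of alarms on queries of pooled analysts. Let
\[
P=\sum_i\bill_i,\qquad\qquad V_\ell=\frac1m\sum_{I\text{ of level }\ell}\norm{G_I}^2\quad(0\le\ell\le h).
\]

\emph{Solo analysts.} Suppose analyst $i$ has caused $N$ alarms while solo. Summing (i) over these alarms and applying Lemma~\ref{lem:regret},
\[
\tau N\ \le\ \norm{H_i}-\eta_0\Big(\frac{\norm{H_i}^2}{8\lambda}-\lambda N\Big)\ \le\ \frac{2\lambda}{\eta_0}+\frac{\tau N}{\lambda^2}.
\]
Hence $N\le3\lambda^4/\tau^2\le b<\bill_i$. The total number of alarms is therefore at most $M+P$.

\emph{Blocks.} By (ii), a level-$0$ block ends only after more than $m$ analysts have contributed to it. So at most $M/m+1$ blocks have begun on any level. By (iv), this number is at most $W/\tau^2+2<K^h$, so the clock has run at every step. By (ii) again, the clock ends a block whenever $c\ge3m$, so each level-$0$ block has at most $3m$ contributors. The Cauchy--Schwarz inequality then gives
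\begin{equation}\label{eq:V0}
V_0\le3P .
\end{equation}

\emph{The estimates.} Summing over the $M$ contributions, write $\sum\sign(o)\,v=\sum_{\ell=0}^h\eta_\ell Z_\ell$. Here $Z_0$ collects the terms involving $\nabla\psi(G_{i,I})$, and for $\ell\ge1$,
\[
Z_\ell=\sum_{I\text{ of level }\ell-1}\ip{G_I,w_I}.
\]
Apply Lemma~\ref{lem:regret} to the contributions of each analyst within each block of level $<h$. Every contribution lies in $h$ such blocks, so
\begin{equation}\label{eq:Z0}
Z_0\ \ge\ \frac{P}{8\lambda}-h\lambda M .
\end{equation}
For $\ell\ge1$, apply Lemma~\ref{lem:regret} within each block of level $\ell$ to the vectors $G_I/m$ of its children $I$. The partial sum preceding child $I$ is $A_I$. Multiplying by $m$ and summing over blocks,
\[
\sum_{I\text{ of level }\ell-1}\ip{G_I,\nabla\psi(A_I)}\ \ge\ \frac{V_\ell}{8\lambda}-\frac\lambda2(M+m)-\frac\lambda2V_{\ell-1}.
\]
By (iii), replacing $\nabla\psi(A_I)$ with $w_I$ changes the term of $I$ by at most
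\[
\norm{G_I}\big(1+\sqrt{F_I}/\nu\big)\ \le\ \frac{\norm{G_I}^2}{2m}+m+\frac{mF_I}{\nu^2}.
\]
On each level the counts $F_I$ sum to $F\le4\nu^2/\tau^2$. Therefore
\begin{equation}\label{eq:Zl}
Z_\ell\ \ge\ \frac{V_\ell}{8\lambda}-\lambda V_{\ell-1}-\lambda(M+m)-\frac{4m}{\tau^2}.
\end{equation}

Now add \eqref{eq:Z0} and \eqref{eq:Zl} with weights $\eta_\ell$. For $1\le\ell<h$, the coefficient of $V_\ell$ is $\eta_\ell/(8\lambda)-\eta_\ell/\lambda^2\ge0$, so these terms can be dropped. By \eqref{eq:V0}, $\eta_1\lambda V_0\le3\eta_0P/\lambda^2\le\eta_0P/(16\lambda)$. Finally, $h\lambda\eta_0\le\tau/4$ and $\sum_{\ell\ge1}\eta_\ell\le2\tau/\lambda^6$. We obtain
\begin{equation}\label{eq:est}
\sum\sign(o)\,v\ \ge\ \frac{\eta_0P}{16\lambda}+\frac{\eta_hV_h}{8\lambda}-\frac{\tau M}{2}-\frac{2m}{\tau}.
\end{equation}

\emph{The true values.} The single block $I_h$ of level $h$ contains every contribution, so
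\begin{equation}\label{eq:true}
\sum\sign(o)\,q(x)\ \le\ \norm{G_{I_h}}\ =\ \sqrt{mV_h}\ \le\ \frac{\eta_hV_h}{8\lambda}+\frac{2\lambda m}{\eta_h}.
\end{equation}
By (i), the left side of \eqref{eq:true} exceeds that of \eqref{eq:est} by at least $\tau M$. Thus
\[
\frac{\tau M}2+\frac{\tau P}{16\lambda^4}\ \le\ \frac{2\lambda m}{\eta_h}+\frac{2m}\tau\ \le\ \frac{3\lambda^{3h+4}m}{\tau},
\]
and $M+P\le48\lambda^{3h+8}m/\tau^2\le B/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:price}]
The claim about $c$ is immediate. Just before its last contribution, an analyst has a bill of at most $b$. That contribution changes $h$ terms of the bill, each from some $\norm G^2$ to at most $2\norm G^2+2$. So no bill ever exceeds $2b+2h\le3b$.

The vector $m(A_I-A'_I)$ is the sum of $G_{i^*,I'}-G'_{i^*,I'}$ over the earlier siblings $I'$ of $I$. By the Cauchy--Schwarz inequality,
\[
\norm{A_I-A'_I}^2\ \le\ \frac{2K}{m^2}\sum_{I'}\big(\norm{G_{i^*,I'}}^2+\norm{G'_{i^*,I'}}^2\big).
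\]
Each $I'$ has level $<h$ and is an earlier sibling of fewer than $K$ blocks. Summing over $I$ gives at most $(2K^2/m^2)(3b+3b)$.
\end{proof}

\section{Tools from Differential Privacy}\label{app:dp}
An algorithm is $(\eps,\delta)$-differentially private if its outputs on any two inputs differing in one element are $(\eps,\delta)$-close. We use one result about such algorithms without proof.

\begin{proposition}[\cite{NS,BNSSSU}; in this form, Proposition 1 of \cite{WFRS}]\label{prop:transfer}
Let $S$ consist of $N\ge2\ln(8/\delta_0)/\eps_0^2$ independent draws from a distribution $\pi$. Let $\phi$ be a $[0,1]$-valued function produced from $S$ by an $(\eps_0,\delta_0)$-differentially private algorithm. Then the mean of $\phi$ on $S$ is within $13\eps_0$ of its mean under $\pi$, except with probability at most $(2\delta_0/\eps_0)\ln(2/\eps_0)$.
\end{proposition}

Let $\mathbf P$ and $\mathbf Q$ be two laws of a log with a bounded number of entries. The \emph{loss} of an entry is the logarithm of the ratio of its conditional densities under $\mathbf P$ and $\mathbf Q$, given the earlier entries. The losses sum to $\ln(d\mathbf P/d\mathbf Q)$. So if their sum exceeds $\eps$ with $\mathbf P$-probability at most $\delta$, then $\mathbf P(E)\le e^\eps\mathbf Q(E)+\delta$ for every event $E$. In all our uses, $\mathbf P$ and $\mathbf Q$ play symmetric roles, so this gives $(\eps,\delta)$-closeness.

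The following bounds are variants of the analyses in \cite{HR} and \cite{DRV,FZ}. We prove them in the form we need.

\begin{lemma}\label{lem:loss}
Suppose some entries of the log are marked, and that whether an entry is marked is determined by the earlier entries. All probabilities below are under $\mathbf P$.
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item Suppose each marked entry has conditional law $\chk_{\theta,\sigma}(\mu)$ under $\mathbf P$ and $\chk_{\theta,\sigma}(\mu')$ under $\mathbf Q$, where $\theta,\mu,\mu'$ may depend on earlier entries and $|\mu-\mu'|\le\Delta$. Suppose that at most $f$ marked entries are ever nonzero, and that
\[
\eps_1:=7(\Delta/\sigma)\sqrt{\lambda(f+\lambda)}\le1 .
\]
Then the marked entries have total loss at most $\eps_1$, except with probability $2e^{-\lambda}$.
\item Suppose each marked entry $u$ has loss in $[-\rho_u,\rho_u]$, where $\rho_u$ is determined by the earlier entries, and that $\sum_u\rho_u^2\le\rho^2\le1$ always. Then the marked entries have total loss at most $2\rho\sqrt\lambda$, except with probability $e^{-\lambda}$.
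\end{enumerate}
\end{lemma}
\begin{proof}
Write $X_u$ for the loss of entry $u$. Sums are over marked entries, and expectations are conditional on earlier entries.

(a) Let $\kappa=\Delta/\sigma$ and $\zeta=\sqrt{\lambda/(f+\lambda)}/(4\kappa)$. Then $\zeta=7\lambda/(4\eps_1)\ge1$ and $\kappa\le\zeta\kappa\le1/4$. Fix a marked entry $u$, let $p_u$ be its conditional probability of being nonzero, and let $Y=e^{-X_u}-1$. The entry is a function of a shifted Laplace variable, so $|X_u|\le\kappa$, $|Y|\le1.14\kappa$ and $\E Y=0$.

The nonzero outcomes contribute at most $1.3\kappa^2p_u$ to $\E Y^2$. Since $\E Y=0$, the single outcome $0$ contributes at most $1.14\kappa p_u$ to $\E|Y|$, and hence at most $1.3\kappa^2p_u$ to $\E Y^2$. By Taylor's theorem,
\[
\E e^{\zeta X_u}=\E(1+Y)^{-\zeta}\ \le\ 1+\frac{\zeta(\zeta+1)}2e^{(\zeta+2)\kappa}\,\E Y^2\ \le\ \exp(6\zeta^2\kappa^2p_u).
\]
If $N_u$ is the indicator that the entry is nonzero, then also $\E e^{-N_u}\le e^{-p_u/2}$. Therefore
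\[
\exp\Big(\zeta\sum X_u-6\zeta^2\kappa^2\sum p_u\Big)\qquad\text{and}\qquad\exp\Big(\tfrac12\sum p_u-\sum N_u\Big)
\]
are supermartingales starting at $1$. By Markov's inequality, both end at most $e^\lambda$, except with probability $2e^{-\lambda}$. In that case $\sum p_u\le2(f+\lambda)$, and
\[
\sum X_u\ \le\ \lambda/\zeta+12\zeta\kappa^2(f+\lambda)\ =\ \eps_1 .
\]

(b) By Hoeffding's lemma, $1=\E e^{-X_u}\le\exp(-\E X_u+\rho_u^2/2)$, so $\E X_u\le\rho_u^2/2$. With $\zeta=\sqrt\lambda/\rho\ge1$, a second application gives $\E e^{\zeta X_u}\le\exp(\zeta^2\rho_u^2)$. Thus $\exp(\zeta\sum X_u-\zeta^2\sum\rho_u^2)$ is a supermartingale starting at $1$. Except with probability $e^{-\lambda}$, we conclude that $\sum X_u\le\lambda/\zeta+\zeta\rho^2=2\rho\sqrt\lambda$.
\end{proof}

\end{document}
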